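\documentclass[10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathrm U}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\He}{H_{\mathrm{eig}}}
\newcommand{\dv}{\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Dimension dependence when generating stable invariant ensembles]{Dimension dependence of the rate of convergence when generating stable invariant Hermitian random matrix ensembles}
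\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kieburg and Zhang approximated unitarily invariant $\alpha$-stable ensembles of $N\times N$ Hermitian matrices by sums of $m$ randomly rotated diagonal matrices. They bounded the error of the density by $C/m$, where $C$ depends in an unspecified way on $N$ and on the spectral measure. We show that the relative error is of exact order $N^3/m$ for $m\ge C_\alpha N^3$, with constants depending only on $\alpha\in(0,2]$. This holds for every non-scalar ensemble in the $L^2$ norm and in the Wiener norm, which dominates the supremum norm. For symmetric spectral measures it holds in the supremum norm itself. For every fixed non-scalar ensemble, symmetric or not, we prove their conjectures that the rate $1/m$ is optimal in the supremum norm and also holds in total variation. Finally, the approximating density is bounded if and only if $m\ge N+2$.
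\end{abstract}

\maketitle

\section{Introduction}

Stable laws on the Hermitian matrices that are invariant under unitary conjugation are the heavy-tailed counterparts of the Gaussian unitary ensemble. They were classified by Kieburg and Zhang~\cite{KZ21}. Their entries are in general dependent, so they cannot be sampled entry by entry like Wigner matrices. One can instead add many independent diagonal matrices, each conjugated by its own Haar unitary matrix. For independent diagonal entries this construction goes back to Benaych-Georges~\cite{BG} and Cabanal-Duvillard~\cite{CD}. The present work asks how the number of summands has to grow with the size of the matrix.

\subsection{Motivation}

Rates for the approximation of a stable random vector by sums of Pareto-type vectors were obtained by Davydov and Nagaev~\cite{DN}. For sums of $m$ rotated stable diagonal matrices, Kieburg and Zhang~\cite[Theorem~3]{KZ23} proved the bound $C/m$ in the supremum norm of the densities. For each stability exponent they also found a spectral measure for which $1/m$ cannot be improved. They remarked that their constant is far from optimal and expected the next term to be $O(m^{-2})$. In~\cite[Sec.~5]{KZ23} they conjectured that $1/m$ is optimal for \emph{every} non-scalar ensemble, and that their total variation rate $m^{-\alpha/(N^2+\alpha)}$ can be improved to $1/m$.

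Li, Xu and Yang~\cite{LXY} have since proved optimal total variation rates in the stable central limit theorem, in fixed dimension and under assumptions on the tails and on the spectral measure. Local limit theorems in growing dimension have been obtained by the saddle point method~\cite{Kat}, which needs exponential moments. We know of no earlier result on the dependence of the above constant $C$ on the matrix dimension $N$. We give upper and lower bounds that match in both $N$ and $m$ and are uniform in the spectral measure.

The results are stated in Sec.~\ref{s.res}, and the tools that we quote are listed in Sec.~\ref{s.not}. Sec.~\ref{s.reg} treats the regularity of the densities, and Secs.~\ref{s.up} and~\ref{s.low} contain the upper and lower bounds. The total variation distance is discussed in Sec.~\ref{s.con}.

\subsection{Preliminaries and results}\label{s.res}

We equip the Hermitian matrices $\Herm(N)$ and their subspaces with the norm $\|X\|^2=\tr X^2$ and the associated Lebesgue measures. The traceless matrices form the subspace $\Herm_0(N)$. For $\alpha\in(0,2]$ and a probability measure $H$ on the unit sphere, the stable law $S(\alpha,H,0)$ has the characteristic function $\exp(-\int H(\dv R)\,\nu_\alpha(\tr RS))$, where
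\[
\nu_\alpha(u)=|u|^\alpha\Big(1-i\,\mathrm{sgn}(u)\tan\frac{\pi\alpha}2\Big)\quad(\alpha\ne1),\qquad \nu_1(u)=|u|+\frac{2i}\pi u\log|u|.
\]

\begin{remark}[Notations and assumptions]\label{r.ass}
The setting is that of~\cite{KZ23}.
\begin{enumerate}
\item We have $N\ge2$. The spectral measure $H$ is invariant under conjugation by $\U(N)$, and its support spans $W=\Herm(N)$ or $W=\Herm_0(N)$. This excludes only the \emph{scalar} ensembles, which consist of multiples of $I_N$.
\item $V$ is the space of diagonal matrices in $W$. The measure $\He$ on $V$ is the law of the eigenvalues of $R\sim H$, listed in uniformly random order. It is permutation invariant, and its support spans $V$.
\item The diagonal matrices $X_j\sim S(\alpha,\He,0)$ and the Haar distributed matrices $U_j\in\U(N)$ are all independent.
\end{enumerate}
\end{remark}

Let $p_\infty$ be the density of $S(\alpha,H,0)$ on $W$, and let $p_m$ be the density of
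\[
Y_m=\frac1{m^{1/\alpha}}\sum_{j=1}^mU_jX_jU_j^\dagger-\frac{2t_0\log m}{\pi}I_N\mathbf 1_{\alpha=1},\qquad t_0=\frac1N\int\He(\dv r)\tr r .
\]

\begin{theorem}[Regularity]\label{t.reg}
Under the assumptions of Remark~\ref{r.ass}, the density $p_m$ exists for all $m\ge1$. It is essentially bounded if and only if $m\ge N+2$. In that case its Fourier transform is integrable.
\end{theorem}

Put $d=\dim W$ and $\hat f(S)=\int_Wf(X)e^{i\tr XS}\dv X$. Besides the $L^j$ norms $\|f\|_j$ we use the Wiener norm
\[
\|f\|_\A=(2\pi)^{-d}\|\hat f\|_1\ge\|f\|_\infty ,
\]
which is the quantity estimated in the proof of the upper bound in~\cite{KZ23}. Norms of densities change when the matrix is rescaled, so errors in different dimensions are compared relative to the norm of $p_\infty$. We call $H$ \emph{symmetric} if it is invariant under $R\mapsto-R$.

\begin{theorem}[Rate of convergence]\label{t.main}
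For every $\alpha\in(0,2]$ there are constants $c_\alpha,C_\alpha>0$ such that the following holds for all $N$ and $H$ as in Remark~\ref{r.ass}.
\begin{enumerate}
\item Let $\|\cdot\|_*$ be either $\|\cdot\|_\A$ or $\|\cdot\|_2$. For $m\ge C_\alpha N^3$,
\begin{equation}\label{main}
c_\alpha\frac{N^3}m\le\frac{\|p_m-p_\infty\|_*}{\|p_\infty\|_*}\le C_\alpha\frac{N^3}m .
\end{equation}
In particular, $\|p_m-p_\infty\|_\infty\le C_\alpha N^3\|p_\infty\|_\A/m$ for these $m$.
\item If $H$ is symmetric or $\alpha=2$, then~\eqref{main} also holds for $\|\cdot\|_*=\|\cdot\|_\infty$, and the relative error in this norm is at least $c_\alpha$ for all $m<C_\alpha N^3$. For fixed $\alpha$ it therefore tends to zero along a sequence of such $(N,H,m)$ if and only if $m/N^3\to\infty$.
\item For every fixed $N$ and $H$, symmetric or not, the limit $\lim_{m\to\infty}m\|p_m-p_\infty\|_\infty$ exists and lies in $(0,\infty)$.
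\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{enumerate}
\item Statement (3) is the optimality conjecture of~\cite{KZ23}. The expected remainder $O(m^{-2})$ is obtained in~\eqref{expansion}, uniformly in $H$.
\item In~\cite[Theorem~3]{KZ23} the boundedness of $p_m$ and the bound $C/m$ are stated for all $m\ge1$. By Theorem~\ref{t.reg} both require $m\ge N+2$. This does not affect the asymptotic rate found there.
\item For $\alpha=2$ and $m\ge C_2N^3$ the proof shows that the relative error in the supremum norm is $N(N^2-1)/(4m)+O(N^6/m^2)$.
\end{enumerate}
\end{remark}

\subsection{Some notations}\label{s.not}

We write $\la\cdot\ra$ for the Haar average over $U\in\U(N)$, and $\Var f=\la|f-\la f\ra|^2\ra$. The average over permutations $\sigma$ of $\{1,\dots,N\}$ is $\E_\sigma$, and $x^\sigma$ is the diagonal matrix with entries $x_{\sigma(j)}$. The traceless part of $S$ is $S^\circ$, and
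\[
\tau(S)=\frac{\tr S}{\sqrt N},\quad\varrho(S)=\frac{\|S^\circ\|}{\sqrt{N^2-1}},\quad b=\int\He(\dv r)\|r^\circ\|^\alpha,\quad b_0=\int\He(\dv r)|\tau(r)|^\alpha .
\]
Here $b>0$, and $b_0>0$ if $W=\Herm(N)$. Throughout, $s$ denotes the diagonal part of $USU^\dagger$. Define
\[
w_U(S)=\int\He(\dv r)\,\nu_\alpha(\tr rs),\quad\psi=\la w_U\ra,\quad a=\re\psi,\quad z_U=w_U-\psi,\quad v=\la z_U^2\ra .
\]
The function $v$ is the complex variance introduced in~\cite{KZ23}. By~\cite[Lemma~5]{KZ23},
\begin{equation}\label{cf}
\hat p_m=\la e^{-w_U/m}\ra^m,\qquad\hat p_\infty=e^{-\psi}.
\end{equation}
Let $\bP$ be the probability measure on $W$ proportional to $e^{-a(S)}\dv S$, with expectation $\bE$. The function $a$ is homogeneous of degree $\alpha$ and positive away from $0$. Under $\bP$ it therefore has the Gamma distribution with shape parameter
\[
k=d/\alpha\ge3/2 .
\]

We use the following known facts.
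\begin{enumerate}
\item[(F1)] By Schur's lemma, $\tr RUSU^\dagger$ has mean $\tau(R)\tau(S)$ and variance $\|R^\circ\|^2\varrho(S)^2$. For diagonal $x,y$, the variable $\tr x^\sigma y$ has mean $\tau(x)\tau(y)$ and variance $\|x^\circ\|^2\|y^\circ\|^2/(N-1)$.
\item[(F2)] For fixed $S$ the law of $s$ is log-concave. Indeed, if $S$ has simple spectrum, the eigenvalues of the nested principal minors of $USU^\dagger$ are uniformly distributed on the Gelfand--Tsetlin polytope~\cite{Bar}, and $s$ is an affine function of them. The general case follows by weak limits.
\item[(F3)] A log-concave density on $\R$ with mean $\mu$ and variance $\varsigma^2$ is at most $C\varsigma^{-1}e^{-c|u-\mu|/\varsigma}$, with absolute constants. A centred log-concave density on $\R^n$ with identity covariance is bounded above everywhere, and below on the ball of radius $1/9$, by positive constants depending only on $n$. See~\cite[Sec.~5]{LV}.
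\item[(F4)] Smooth real functions on $\U(N)$ satisfy $\Var f\le\frac6N\la\|\nabla f\|^2\ra$ for the Hilbert--Schmidt metric. This follows from~\cite[Theorem~15]{MM}.
\end{enumerate}

For $\alpha<2$ we also use the L\'evy--Khintchine formula~\cite[Sec.~14]{Sato},
\begin{equation}\label{LK}
w_U(S)=\int_V\Lambda(\dv x)\big(1-e^{i\tr xs}+i\tr(xs)\mathbf 1_{\|x\|\le1}\big)+i\kappa't_0\tr S .
\end{equation}
Here $\Lambda$ is the image of $\kappa\,t^{-1-\alpha}\dv t\,\He(\dv r)$, $t>0$, under $(t,r)\mapsto tr$, and $\kappa>0$, $\kappa'\in\R$ depend only on $\alpha$. For $\phi\ge0$ with $\phi(0)=0$ and for $u\ge0$,
\begin{equation}\label{radial}
\int\Lambda(\dv x)\,\phi(u\|x^\circ\|)=\kappa\,b\,u^\alpha\int_0^\infty\phi(t)\,t^{-1-\alpha}\dv t .
\end{equation}

\section{Regularity of the approximating distributions}\label{s.reg}

In this section constants may depend on $\alpha$, $N$, $H$ and $m$.

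\begin{proof}[Proof of Theorem~\ref{t.reg}]
The support of $\He$ spans $V$, so $\re w_U(S)\ge c\|s\|^\alpha$. Hence $X_1$ has a bounded continuous density $f$ on $V$, and so does each of its convolution roots. By Weyl's integration formula $U_1X_1U_1^\dagger$ has a density on $W$, and therefore so has $Y_m$.

By (F1) and (F2), $s^\circ$ is a centred log-concave vector in dimension $N-1$ whose covariance is $\varrho(S)^2$ times the identity. Also $\tau(s)=\tau(S)$. Thus (F3) gives
\[
|\la e^{-w_U(S)/m}\ra|\le Ce^{-c|\tau(S)|^\alpha}(1+\varrho(S))^{-(N-1)} .
\]
The $m$-th power of this bound is integrable if $m(N-1)>N^2-1$, that is, if $m\ge N+2$.

For the converse, we first note that $f$ is positive at some multiple of $I_N$. Indeed, $f$ is the $N!$-fold convolution of a continuous permutation invariant density. If that density is positive at $x$, then $f$ is positive at $\sum_\sigma x^\sigma$. By continuity, $f$ is bounded below near this point.

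Suppose that $p_m$ is essentially bounded for some $m\le N+1$. Then $\sum_{j=1}^{N+1}U_jX_jU_j^\dagger$ has a bounded density. Consider the random linear map
\[
T(x_1,\dots,x_{N+1})=\sum_{j=1}^{N+1}U_jx_jU_j^\dagger
\]
from tuples of traceless diagonal matrices to $\Herm_0(N)$. Both spaces have dimension $N^2-1$. Restricting all $X_j$ to the neighbourhood just found, we get for some $\delta>0$ and all $\varepsilon>0$
\[
\E\,\mathrm{vol}\{x:\|x\|\le\delta,\ \|Tx\|\le\varepsilon\}\le C\varepsilon^{N^2-1}.
\]
We rescale $x$ by $\varepsilon$ and let $\varepsilon\to0$. Monotone convergence yields $\E|\det T|^{-1}<\infty$. On the other hand,
\[
\E|\det T|^{-1}=c\,\E\int_{\Herm_0(N)}e^{-\|T^*S\|^2}\dv S=c\int_{\Herm_0(N)}\la e^{-\|s\|^2}\ra^{N+1}\dv S .
\]
By the lower bound in (F3), the last integrand is at least $c\|S\|^{-(N^2-1)}$ for large $\|S\|$. The integral diverges, which is a contradiction.
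\end{proof}

\section{Upper bound of the rate of convergence}\label{s.up}

In Secs.~\ref{s.up} and~\ref{s.low}, the letters $c,C$ denote positive constants that depend \emph{only on $\alpha$} and may change from line to line. Define $q$ by $\hat q=v\hat p_\infty$. The aim of this section is the expansion
\begin{equation}\label{expansion}
\Big\|p_m-p_\infty-\frac q{2m}\Big\|_*\le C\Big(\frac{N^3}m\Big)^2\|p_\infty\|_*\qquad\text{for }m\ge CN^3,
\end{equation}
in the norms $\|\cdot\|_\A$ and $\|\cdot\|_2$. The main step is the bound $|v|\le Ca^2/N$. Since $a$ is typically of order $N^2$ under $\bP$, it accounts for the power $N^3$.

\subsection{Properties of the function $w_U$}

\begin{lemma}\label{l.a}
There is $c_0\in(0,1/2]$, independent of $N$ and $H$, such that for all $S\in W$ and $m\ge1$
\begin{gather}
c\big(b\varrho^\alpha+b_0|\tau|^\alpha\big)\le a\le b\varrho^\alpha+b_0|\tau|^\alpha,\label{a}\\
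|\hat p_m|\le(1+a/m)^{-c_0m}.\label{global}
\end{gather}
\end{lemma}

\begin{proof}
Let $\xi_r=\tr rs$, with mean $\mu$ and variance $\varsigma^2$, and let $M^2=\mu^2+\varsigma^2$. Those $r$ with $M=0$ do not contribute and are ignored. If $\varsigma>0$, then by (F2) and (F3) the density of $\xi_r$ is at most $C/(\varsigma+|u-\mu|)$, which is at most $2C/M$ for $|u|\le M/2$. Hence
\begin{equation}\label{small}
\mathrm{Prob}(|\xi_r|\le tM)\le Ct\qquad(t>0),
\end{equation}
and this is trivially true for $\varsigma=0$. It follows that $cM^\alpha\le\la|\xi_r|^\alpha\ra\le M^\alpha$. Integration over $r$ and (F1) give~\eqref{a}.

For $S\neq0$, the quotient $\re w_U/a$ is the average of the variables $\eta_r=|\xi_r|^\alpha/\la|\xi_r|^\alpha\ra$ under the probability measure $\la|\xi_r|^\alpha\ra\He(\dv r)/a$. By~\eqref{small} and $\alpha\le2$ we have $\mathrm{Prob}(\eta_r\le t)\le C\sqrt t$. Jensen's inequality and stochastic domination give
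\[
\la e^{-u\re w_U/a}\ra\le\sup_r\la e^{-u\eta_r}\ra\le\int_0^1e^{-cut^2}\dv t\le(1+u)^{-c_0}\qquad(u\ge0).
\]
We take $u=a/m$ and use~\eqref{cf}.
\end{proof}

The function $\nu_\alpha$ is too singular for (F4) when $\alpha$ is small. We use instead the spectral gap of Kac's walk. The next lemma comes from the induction method of Carlen, Carvalho and Loss~\cite{CCL}, and we include the proof only to have the form that we need.

Let $u_1,\dots,u_N$ be the columns of $U^\dagger$, regarded up to phases, that is, as complex lines. Let $\Var_{j,l}$ be the conditional variance given all lines other than $u_j$ and $u_l$.

\begin{lemma}\label{l.kac}
Every square integrable function $f$ of the lines satisfies
\[
\Var f\le\frac3{N+1}\sum_{j<l}\la\Var_{j,l}f\ra .
\]
\end{lemma}

\begin{proof}
For $N=2$ this is an identity, so let $N\ge3$. The operator $\phi\mapsto\E[\phi(u_2)\mid u_1]$ on $L^2(\mathbb{CP}^{N-1})$ commutes with $\U(N)$. It therefore acts by a scalar $\gamma_n$ on the $n$-th space of harmonics, whose zonal function is a polynomial of degree $n$ in $|e^\dagger u|^2$ for a fixed unit vector $e$. Given $u_1$, the variable $|e^\dagger u_2|^2$ is $1-|e^\dagger u_1|^2$ times a $\mathrm{Beta}(1,N-2)$ variable. Comparing leading coefficients, we find
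\[
\gamma_n=(-1)^n\binom{N-2+n}n^{-1}\in\Big[-\frac1{N-1},\frac2{N(N-1)}\Big]\qquad(n\ge1).
\]
The Gram operator of the map $(\phi_j)\mapsto\sum_j\phi_j(u_j)$, restricted to centred functions, thus has the eigenvalues $1+(N-1)\gamma_n$ and $1-\gamma_n$. All are at most $1+2/N$. By duality,
\[
\sum_j\Var\E[f\mid u_j]\le(1+2/N)\Var f.
\]
Now average the identity $\Var f=\Var\E[f\mid u_j]+\la\Var(f\mid u_j)\ra$ over $j$, and apply the induction hypothesis in $u_j^\perp$. This gives
\[
\Var f\le\frac{N+2}{N^2}\Var f+\frac{3(N-2)}{N^2}\sum_{j<l}\la\Var_{j,l}f\ra .
\]
The claim follows from $N^2-N-2=(N-2)(N+1)$.
\end{proof}

For $x\in V$ we put $g_x=\E_\sigma\exp(i\tr x^\sigma s)$. The next lemma shows that averaging over permutations gains a factor $1/N$ in the variance, uniformly in $x$ and $S$.

\begin{lemma}\label{l.g}
With $t=\varrho(S)\|x^\circ\|$,
\[
\Var g_x\le\frac CN\min(1,t^4),\qquad\la|g_x-\la g_x\ra|^3\ra\le C\min(1,t^6).
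\]
\end{lemma}

\begin{proof}
If $t=0$, then $g_x$ does not depend on $U$. Otherwise we rescale $x$ and $S$ so that $\varrho(S)=1$. For each $U$ we have $\E_\sigma\tr x^\sigma s=\mu:=\tau(x)\tau(S)$. Hence $|g_x-e^{i\mu}|\le\frac12\E_\sigma(\tr x^\sigma s-\mu)^2$. Together with $|g_x|\le1$ and (F1)--(F3), this gives the second bound.

\emph{Step 1: a product formula.} Let $n=\lfloor N/2\rfloor$. Since $s_j=u_j^\dagger Su_j$, the function $g_x$ is symmetric in the lines. All terms in Lemma~\ref{l.kac} are therefore equal, and
\[
\Var g_x\le3\sum_{j=1}^n\la\Var_{2j-1,2j}\,g_x\ra .
\]
We condition on the $n$ planes spanned by the pairs $u_{2j-1},u_{2j}$. This fixes the sums $s_{2j-1}+s_{2j}$, and also $s_N$ if $N$ is odd. The variables $\eta_j=(s_{2j-1}-s_{2j})/2$ are then independent and uniform on $[-\ell_j,\ell_j]$, where $2\ell_j$ is the eigenvalue gap of the compression of $S$ to the $j$-th plane. Unconditionally, $\eta_j$ is centred and log-concave with variance $1/2$. By (F3),
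\begin{equation}\label{ell}
\la\ell_j^4\ra=5\la\eta_j^4\ra\le C,\qquad\la\min(1,\eta_j^2)\ra\ge c .
\end{equation}
Put $\beta_j=x_{\sigma(2j-1)}-x_{\sigma(2j)}$. Averaging over the transpositions within the pairs gives
\[
g_x=\E_\sigma\Big[\zeta_\sigma\prod_{j=1}^n\cos(\beta_j\eta_j)\Big],
\]
where $|\zeta_\sigma|=1$ and $\zeta_\sigma$ depends on $U$ only through the planes.

Let $\delta_j=\min(1,\beta_j^2\ell_j^2)$. The conditional standard deviation of $\cos(\beta_j\eta_j)$ is at most $\delta_j$. Its conditional second moment is
\[
\frac12+\frac{\sin(2\beta_j\ell_j)}{4\beta_j\ell_j}\le e^{-2c_1\delta_j}
\]
with an absolute constant $c_1>0$. Conditional independence and Minkowski's inequality for $\E_\sigma$ now yield
\begin{equation}\label{theta}
\Var g_x\le C\sum_{j=1}^n\la\theta_j^2\ra,\qquad\theta_j=\E_\sigma\Big[\delta_j\exp\Big(-c_1\sum_{l=1}^n\delta_l\Big)\Big].
\end{equation}

\emph{Step 2: the bound $Ct^4/N$.} By (F1), $\theta_j\le\ell_j^2\,\E_\sigma\beta_j^2=2\ell_j^2t^2/(N-1)$. We insert this and~\eqref{ell} into~\eqref{theta}.

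\emph{Step 3: the bound $C/N$.} Since $ue^{-c_1u}$ is bounded for $u\ge0$, we always have $\sum_j\theta_j\le C$. It remains to show that this sum is spread over many terms. Exchange the $j$-th and the $l$-th pair in $\sigma$. This swaps $\beta_j$ with $\beta_l$ and changes the sum in the exponent by at most $2$. Moreover,
\[
\min(1,\beta^2\ell_l^2)\ge\min(1,\beta^2)\min(1,\eta_l^2)\ge\frac{\min(1,\eta_l^2)}{1+\ell_j^2}\min(1,\beta^2\ell_j^2).
\]
Consequently $\theta_l\ge c\,\theta_j\min(1,\eta_l^2)/(1+\ell_j^2)$. Summing over $l$, we get
\[
\Xi\,\theta_j\le\frac{C(1+\ell_j^2)}n,\qquad\Xi=\frac1n\sum_{l=1}^n\min(1,\eta_l^2).
\]
By~\eqref{ell}, $\la\Xi\ra\ge c$, and the event $\Xi\ge\la\Xi\ra/2$ contributes at most $C/N$ to~\eqref{theta}. Resampling two lines changes $\Xi$ by at most $2/n$, so Lemma~\ref{l.kac} gives $\Var\Xi\le C/N$. By Chebyshev's inequality the complementary event has probability at most $C/N$. On it we use $\sum_j\theta_j^2\le C$.
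\end{proof}

\begin{lemma}\label{l.z}
The function $z_U$ is positively homogeneous of degree $\alpha$. There is a constant $C_0$, depending only on $\alpha$, such that
\[
\la|z_U|^2\ra\le C_0a^2/N,\qquad\la|z_U|^3\ra\le C_0a^3 .
\]
\end{lemma}

\begin{proof}
Let $\alpha<2$. We average the integrand of~\eqref{LK} over permutations. The linear terms then no longer depend on $U$, and so
\begin{equation}\label{z}
z_U=-\int\Lambda(\dv x)\,(g_x-\la g_x\ra).
\end{equation}
Homogeneity follows from the scaling of $\Lambda$, also for $\alpha=1$. Minkowski's inequality, Lemma~\ref{l.g} and~\eqref{radial} give $\la|z_U|^2\ra^{1/2}\le Cb\varrho^\alpha/\sqrt N$ and $\la|z_U|^3\ra^{1/3}\le Cb\varrho^\alpha$. For $\alpha=2$ homogeneity is clear, and the same bounds follow from Lemma~\ref{l.g} and
\[
z_U=-\lim_{t\to0}\frac2{t^2}\int\He(\dv r)\,(g_{tr}-\la g_{tr}\ra).
\]
In both cases~\eqref{a} concludes the proof.
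\end{proof}

\subsection{Tail estimate}

Put $\mathcal R_m=\hat p_m-\hat p_\infty-\hat q/(2m)$. We split $W$ at the level $a=L$, where
\[
L=\varepsilon m/N,\qquad\varepsilon=\min\{1,\alpha/(eC_0)\}.
\]

\begin{lemma}\label{l.tail}
For $m\ge CN^3$ and $j=1,2$, we have $\|\mathcal R_m\mathbf 1_{a>L}\|_j\le C(N^3/m)^2\|\hat p_\infty\|_j$.
\end{lemma}

\begin{proof}
Lemma~\ref{l.z} gives $|\hat p_\infty|+|\hat q|\le Ce^{-a/2}\le C(1+a/m)^{-m/2}$. With~\eqref{global} and $\beta=c_0m/2$ we obtain $|\mathcal R_m|^j\le C(1+a/m)^{-2\beta}$. The volume of $\{a\le u\}$ is proportional to $u^k$, so
\[
\frac{\|\mathcal R_m\mathbf 1_{a>L}\|_j^j}{\|\hat p_\infty\|_j^j}\le\frac{Cj^k}{\Gamma(k)}\int_L^\infty\Big(1+\frac um\Big)^{-2\beta}u^{k-1}\dv u\le C\,2^k\Big(1+\frac Lm\Big)^{-\beta}\,\frac{m^k\Gamma(\beta-k)}{\Gamma(\beta)} .
\]
For $m\ge CN^3$ we have $\beta\ge2k+2$, and hence $\Gamma(\beta)/\Gamma(\beta-k)\ge(\beta-k-1)^k\ge(\beta/2)^k$. Since $L\le m$, the right hand side above is at most $C(8/c_0)^ke^{-c_0L/4}$. As $k\le N^2/\alpha$, this is at most $Ce^{-cm/N}\le C(N^3/m)^4$ once $m/N^3$ is large enough.
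\end{proof}

\subsection{Bulk estimate}

\begin{lemma}\label{l.bulk}
For $m\ge1$ and $j=1,2$, we have $\|\mathcal R_m\mathbf 1_{a\le L}\|_j\le C(N^3/m)^2\|\hat p_\infty\|_j$.
\end{lemma}

\begin{proof}
Write $\la e^{-z_U/m}\ra=1+\omega/m$, so that $\hat p_m=\hat p_\infty(1+\omega/m)^m$. For $a\le L$ we have $\re(-z_U/m)\le a/m\le1$, because $\re w_U\ge0$. Taylor's formula, $\la z_U\ra=0$ and Lemma~\ref{l.z} give
\[
|\omega|\le\frac{eC_0a^2}{2Nm}\le\frac a{2k},\qquad\Big|\omega-\frac v{2m}\Big|\le\frac{Ca^3}{m^2}.
\]
Since $|(1+\omega/m)^m-1-\omega|\le|\omega|^2e^{|\omega|}$, it follows that
\begin{equation}\label{pointwise}
|\mathcal R_m|\le\frac C{m^2}\Big(a^3+\frac{a^4}{N^2}\Big)e^{a/(2k)}\,|\hat p_\infty|\qquad\text{for }a\le L .
\end{equation}
Under the probability measure proportional to $|\hat p_\infty|^j\dv S$, the variable $\gamma=ja$ is Gamma distributed with shape $k$. For $0\le n\le8$,
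\[
\E\,\gamma^ne^{\gamma/(2k)}=\Big(1-\frac1{2k}\Big)^{-k-n}\frac{\Gamma(k+n)}{\Gamma(k)}\le Ck^n .
\]
The ratio of the norms is therefore at most $Cm^{-2}(k^3+k^4/N^2)\le CN^6/m^2$.
\end{proof}

Lemmas~\ref{l.tail} and~\ref{l.bulk}, together with Plancherel's theorem for $j=2$, prove~\eqref{expansion}.

\section{Lower bound and proof of Theorem~\ref{t.main}}\label{s.low}

It remains to bound the leading term from below.

\begin{lemma}\label{l.low}
For all $N$ and $H$ as in Remark~\ref{r.ass}, we have $\bE|v|\ge cN^3$.
\end{lemma}

For $\alpha=2$ this is a direct computation. By (F1),
\[
w_U=b_0\tau^2+b\|s^\circ\|^2/(N-1),\qquad\psi=b_0\tau^2+b\varrho^2,
\]
so $\bP$ is Gaussian. The second terms of $w_U$ and $\psi$ are distributed as $\frac{N+1}2\chi^2_{N-1}$ and $\frac12\chi^2_{N^2-1}$. They have the same mean, and $\bE v$ is the difference of their variances, namely $N(N^2-1)/2$.

Let now $\alpha<2$. For non-symmetric $H$ the function $v$ is complex, and the contributions of the real and imaginary parts of $z_U$ can cancel at individual points. We recover positivity by averaging over Gaussian matrices $S$.

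\subsection{Gaussian averages}

Let $G$ be a standard Gaussian vector in $W$, let $K$ be a positive definite operator on $W$, and put $S=K^{1/2}G$. On square integrable functions of $G$, let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto the constant and the linear functions, and let $\Pi_2=\mathrm{id}-\Pi_0-\Pi_1$. These commute with complex conjugation, so $\E_Gf^2=\sum_n\E_G(\Pi_nf)^2$ also for complex $f$. Put
\[
h(y)=e^{-\|y\|^2/2},\qquad\varphi(u)=e^{-u}-1+u\ge0 .
\]
For $e_y=e^{i\tr yG}$ we have
\begin{equation}\label{chaos}
\Pi_0e_y=h(y),\qquad\Pi_1e_y=ih(y)\tr yG,\qquad\E_G[\Pi_2e_y\,\Pi_2e_{y'}]=h(y)h(y')\varphi(\tr yy').
\end{equation}
The integrand in~\eqref{LK} has $L^2$ norm $O(\min(1,\|x\|^2))$, so the projections may be applied under the integral. With $y=K^{1/2}(U^\dagger xU)$ and $y'=K^{1/2}(U'^\dagger x'U')$ this gives
\begin{equation}\label{Q}
\E_G[\Pi_2w_U\,\Pi_2w_{U'}]=\iint\Lambda(\dv x)\Lambda(\dv x')\,h(y)h(y')\varphi(\tr yy').
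\end{equation}

\subsection{The case of fixed $N$}

\begin{lemma}\label{l.fixed}
For each $N\ge2$ there is $c_{\alpha,N}>0$ such that $\bE|v|\ge c_{\alpha,N}$ for all $H$.
\end{lemma}

\begin{proof}
Take $K^{1/2}=D$, where $D$ multiplies the traceless part by $b^{-1/\alpha}$ and, if $W=\Herm(N)$, the scalar part by $b_0^{-1/\alpha}$. The map $D$ commutes with conjugation, and $\E_\sigma x^\sigma$ is a multiple of $I_N$. By~\eqref{chaos}, $\Pi_0g_x$ and $\Pi_1g_x$ thus do not depend on $U$. Hence $z_U=\Pi_2z_U$. Writing now $y=Dx$ and $y'=Dx'$, we get from~\eqref{Q}
\begin{equation}\label{diff}
\E_G\,v(DG)=\iint\Lambda(\dv x)\Lambda(\dv x')\,h(y)h(y')\Big[\E_\sigma\varphi(\tr y^\sigma y')-\big\la\varphi(\tr yUy'U^\dagger)\big\ra\Big].
\end{equation}

The bracket is non-negative for any convex function $\phi$ in place of $\varphi$. Indeed, the diagonal part $s'$ of $Uy'U^\dagger$ has a permutation invariant law, and by Schur's majorisation theorem it is a convex combination of the permutations of $y'$. The map $s'\mapsto\E_\sigma\phi(\tr y^\sigma s')$ is convex and symmetric, so
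\[
\la\phi(\tr ys')\ra=\la\E_\sigma\phi(\tr y^\sigma s')\ra\le\E_\sigma\phi(\tr y^\sigma y').
\]
For $\|y\|,\|y'\|\le1$ we apply this to $\varphi(u)-u^2/(2e)$, which is convex on $[-1,1]$. By (F1) the bracket in~\eqref{diff} is then at least
\[
\frac{\|y^\circ\|^2\|y'^\circ\|^2}{2e}\Big(\frac1{N-1}-\frac1{N^2-1}\Big)\ge\frac{\|y^\circ\|^2\|y'^\circ\|^2}{2eN}.
\]
Carrying out the radial integrals, we obtain
\[
\E_G\,v(DG)\ge\frac cNJ^2,\qquad J=\int\He(\dv r)\,\|Dr^\circ\|^2\|Dr\|^{\alpha-2}.
\]
Our choice of $D$ gives $\int\He(\dv r)\|Dr^\circ\|^\alpha=1$ and $\int\He(\dv r)\|Dr\|^\alpha\le2$. H\"older's inequality therefore yields $1\le J^{\alpha/2}2^{1-\alpha/2}$, and so $\E_G\,v(DG)\ge c/N$.

Finally, \eqref{a} gives $cN^{-\alpha}\|X\|^\alpha\le a(DX)\le2\|X\|^\alpha$ for $X\in W$. Since $\alpha<2$, the density of $D^{-1}S$ under $\bP$ is at least the standard Gaussian density times a positive constant depending only on $\alpha$ and $N$. This proves the lemma.
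\end{proof}

\subsection{The case of large $N$}

Here we use that $\bP$ is itself a mixture of Gaussian measures. This follows from the conditionally Gaussian form of the LePage series~\cite{ST}. Let $(t_n,R_n)$ be a Poisson process whose intensity is a suitable multiple of $t^{-1-\alpha/2}\dv t\,H(\dv R)$. Then
\[
e^{-a(S)}=\E\exp\Big(-\frac12\sum_nt_n(\tr R_nS)^2\Big).
\]
The quadratic form is almost surely finite and positive definite, and we call its inverse $K$. We reweight the law of $K$ by $(\det K)^{1/2}$ and normalise it. Then $S=K^{1/2}G$, with $G$ independent of $K$, has the law $\bP$. From now on $\bE$ is the joint expectation over $K$ and $G$.

\begin{lemma}\label{l.second}
We have $\bE v\ge ck^2/N-k-\bE\la|\Pi_1z_U|^2\ra$.
\end{lemma}

\begin{proof}
Fix $K$ and $U$, and write $y_x=K^{1/2}(U^\dagger xU)$. The real part of $w_U$ is even and its imaginary part is odd. Hence $\Pi_1w_U$ is purely imaginary, and $\Pi_0w_U=c\int\He(\dv r)\|y_r\|^\alpha$. The positive operator
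\[
T=\int_{\|y_x\|\le1}\Lambda(\dv x)\,y_x\otimes y_x
\]
has rank at most $N$ and trace $\frac\kappa{2-\alpha}\int\He(\dv r)\|y_r\|^\alpha$. Since $\varphi(u)\ge u^2/3$ on $[-1,1]$, Eq.~\eqref{Q} gives
\[
\E_G(\Pi_2w_U)^2\ge\frac{\tr T^2}{3e}\ge\frac{(\tr T)^2}{3eN}\ge\frac cN(\Pi_0w_U)^2 .
\]
It follows that
\[
\E_Gw_U^2\ge(1+c/N)(\Pi_0w_U)^2-\E_G|\Pi_1w_U|^2 .
\]
By parity we also have $\E_G\psi^2=\E_Ga^2-\E_G(\operatorname{Im}\psi)^2\le\E_Ga^2-\E_G|\Pi_1\psi|^2$. We subtract and average over $U$ and $K$. The identity $\la|\Pi_1w_U|^2\ra-|\Pi_1\psi|^2=\la|\Pi_1z_U|^2\ra$ and Jensen's inequality give
\[
\bE v\ge(1+c/N)(\bE a)^2-\bE a^2-\bE\la|\Pi_1z_U|^2\ra .
\]
It remains to insert $\bE a=k$ and $\bE a^2=k^2+k$.
\end{proof}

The last term vanishes for symmetric $H$. In general it is of lower order.

\begin{lemma}\label{l.first}
There is a sequence $\epsilon_N\to0$, depending only on $\alpha$, such that $\bE\la|\Pi_1z_U|^2\ra\le\epsilon_Nk^2/N$.
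\end{lemma}

\begin{proof}
\emph{Step 1: the size of $K$.} Let $\lambda$ be the maximum of $\|K^{1/2}R\|^2$ over traceless $R$ with $\|R\|=1$, and put $\varrho_*=(k/b)^{1/\alpha}$. By~\eqref{a} and $\bE a^{2k}=\Gamma(3k)/\Gamma(k)\le(3k)^{2k}$, we have $\bE\varrho^{2d}\le(C\varrho_*)^{2d}$. For a maximising $R$,
\[
d^d\,\E_G\varrho^{2d}\ge\E_G\|S^\circ\|^{2d}\ge\E_G(\tr RS)^{2d}=(2d-1)!!\,\lambda^d\ge(d\lambda/e)^d .
\]
Since $d\ge2$, these two bounds imply
\begin{equation}\label{mom}
\bE\varrho^4+\bE\lambda^2\le C\varrho_*^4 .
\end{equation}

\emph{Step 2: a single $x\in V$.} Fix $K$, and put $y_\sigma=K^{1/2}(U^\dagger x^\sigma U)$ and $\ell=\sqrt\lambda\,\|x^\circ\|$. By~\eqref{chaos},
\[
\Pi_1g_x=i\tr(FG),\qquad F=\E_\sigma[h(y_\sigma)y_\sigma].
\]
We claim that
\begin{equation}\label{F}
\la\|F-\la F\ra\|^2\ra\le C(\ell^2+\ell^4)/N^2 .
\end{equation}
The maps $y\mapsto h(y)$ and $y\mapsto h(y)y$ are $1$-Lipschitz. Consider a curve $e^{itB}U$ with $B$ Hermitian and $\|B\|=1$. Commutators are traceless, so the velocity of $y_\sigma$ at $t=0$ satisfies
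\[
\|\dot y_\sigma\|^2\le\lambda\|[x^\sigma,B]\|^2=\lambda\sum_{j,l}|B_{jl}|^2(x_{\sigma(j)}-x_{\sigma(l)})^2 .
\]
This is at most $2\ell^2$, and its average over $\sigma$ is at most $2\ell^2/(N-1)$. By (F4), for any fixed unit vector $E\in W$,
\[
\Var h(y_\sigma)\le C\ell^2/N,\qquad\Var\tr(EF)\le C\ell^2/N^2 .
\]
If $W=\Herm(N)$, we take $E$ parallel to $K^{1/2}I_N$ and let $F^\perp$ be the component of $F$ orthogonal to $E$. If $W=\Herm_0(N)$, we put $F^\perp=F$. The number $\bar h=\la h(y_\sigma)\ra$ does not depend on $\sigma$, and $\E_\sigma(x^\circ)^\sigma=0$. By (F1) and the Cauchy--Schwarz inequality,
\[
\|F^\perp\|^2\le\lambda\big\|\E_\sigma[(h(y_\sigma)-\bar h)(x^\circ)^\sigma]\big\|^2\le\frac{\ell^2}{N-1}\,\E_\sigma(h(y_\sigma)-\bar h)^2 .
\]
Thus $\la\|F^\perp\|^2\ra\le C\ell^4/N^2$, and~\eqref{F} follows.

\emph{Step 3: integration over $x$.} The projection $\Pi_1$ is a contraction, so Lemma~\ref{l.g} applies as well. Combining it with~\eqref{mom} and~\eqref{F}, we get for $t=\varrho_*\|x^\circ\|$
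\[
\bE\big\la|\Pi_1(g_x-\la g_x\ra)|^2\big\ra\le\frac CN\min\Big(1,t^4,\frac{t^2+t^4}N\Big).
\]
Since $b\varrho_*^\alpha=k$, Minkowski's inequality, \eqref{z} and~\eqref{radial} give
\[
\big(\bE\la|\Pi_1z_U|^2\ra\big)^{1/2}\le\frac{Ck}{\sqrt N}\int_0^\infty\min\Big(1,t^2,\frac{t+t^2}{\sqrt N}\Big)t^{-1-\alpha}\dv t .
\]
The integral tends to zero as $N\to\infty$ by dominated convergence.
\end{proof}

\subsection{Finalising the proof}

\begin{proof}[Proof of Lemma~\ref{l.low}]
The case $\alpha=2$ was treated above. For $\alpha<2$, Lemmas~\ref{l.second} and~\ref{l.first} and $k\ge(N^2-1)/2$ give $\bE v\ge cN^3$ for all $N\ge N_0(\alpha)$. The finitely many smaller $N$ are covered by Lemma~\ref{l.fixed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
(1) The function $v$ is homogeneous of degree $2\alpha$, so
\[
\frac{\|q\|_\A}{\|p_\infty\|_\A}=\bE|v|,\qquad\frac{\|q\|_2}{\|p_\infty\|_2}=\frac14\big(\bE|v|^2\big)^{1/2}.
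\]
Both ratios are at most $Ck^2/N\le CN^3$ by Lemma~\ref{l.z}, and at least $cN^3$ by Lemma~\ref{l.low}. Hence~\eqref{expansion} implies~\eqref{main} when $m/N^3$ exceeds a constant depending only on $\alpha$.

(2) Here $w_U$ is real. By~\eqref{cf} and Jensen's inequality, $\hat p_m\ge\hat p_{m+1}\ge\hat p_\infty>0$. A function $f$ with a non-negative integrable Fourier transform satisfies $\|f\|_\infty=f(0)=\|f\|_\A$. This applies to $p_\infty$ and, by Theorem~\ref{t.reg}, to $p_m-p_\infty$ for $m\ge N+2$. Thus~\eqref{main} holds in the supremum norm. Moreover, the error is infinite for $m\le N+1$ and non-increasing afterwards. Comparison with $m=\lceil C_\alpha N^3\rceil$ gives the remaining claim, after decreasing $c_\alpha$.

(3) By~\eqref{expansion}, $m(p_m-p_\infty)$ converges uniformly to the bounded continuous function $q/2$. This function is not zero by Lemma~\ref{l.low}.
\end{proof}

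\section{Concluding remarks}\label{s.con}

For a fixed ensemble, the preceding results also determine the order of the total variation distance $\frac12\|p_m-p_\infty\|_1$. The upper bound uses the classical convolution method of Lindeberg and Bergstr\"om; see~\cite{LXY} for related one-step estimates with stable limits.

\begin{corollary}
For every fixed $\alpha\in(0,2]$ and every fixed $N$ and $H$ as in Remark~\ref{r.ass},
\[
0<\liminf_{m\to\infty}m\|p_m-p_\infty\|_1\le\limsup_{m\to\infty}m\|p_m-p_\infty\|_1<\infty .
\]
\end{corollary}

\begin{proof}
Put $\delta_m=\|p_m-p_\infty\|_1$. We have $\delta_m\ge|\hat p_m(S)-\hat p_\infty(S)|$ for each $S$, and $m(\hat p_m-\hat p_\infty)\to\hat q/2$ pointwise by~\eqref{pointwise}. Since $\hat q\not\equiv0$, the lower bound follows.

By Theorem~\ref{t.main} and Scheff\'e's lemma, $\delta_m\to0$. Let $\mu_t$ and $\rho_t$ be the laws with characteristic functions $e^{-t\psi}$ and $\la e^{-tw_U}\ra$. The density of $\mu_{1/3}$ has integrable derivatives of all orders. For $\alpha<2$ this is because its convolution factor made of the jumps of norm at most one has a Schwartz density. By~\eqref{LK}, or directly for $\alpha=2$, the Fourier multiplier $w_U$ is bounded between the Sobolev spaces $W^{n+2,1}$ and $W^{n,1}$, uniformly in $U$. Taylor's formula
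\[
\hat\rho_t-\hat\mu_t=\int_0^t(t-u)\big(\la w_U^2e^{-uw_U}\ra-\psi^2e^{-u\psi}\big)\dv u
\]
thus gives $\|(\rho_t-\mu_t)*\mu_{1/3}\|_1\le Bt^2$, where $B$ depends on $\alpha$, $N$ and $H$.

For $j\le m$ let $\Delta_j=\rho_{1/m}^{*j}-\mu_{j/m}$. Telescoping gives $\|\Delta_j*\mu_{1/3}\|_1\le B/m$. A dilation, combined with a shift if $\alpha=1$, shows that $\|\Delta_j\|_1=\delta_j$. For $m\ge2$ take $j=\lfloor m/2\rfloor$ and $l=m-j$, both of which are at least $m/3$. Then
\[
\Delta_m=\Delta_j*\Delta_l+\Delta_j*\mu_{l/m}+\mu_{j/m}*\Delta_l,
\]
so that $\delta_m\le\delta_j\delta_l+2B/m$. For large $m$ we have $\delta_l\le1/6$, and hence $m\delta_m\le\frac12j\delta_j+2B$. By induction, $m\delta_m$ is bounded.
\end{proof}

Two questions are left open. For non-symmetric $H$ and $\alpha<2$, we have bounded the $N$-dependence of the supremum norm only from above, and relative to $\|p_\infty\|_\A$ rather than $\|p_\infty\|_\infty$. We have also not determined how the total variation distance depends on $N$; fewer than $N^3$ summands may suffice in that metric.

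\end{document}
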